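# Relaxing integrality in minimax recourse programs with mean and covariance information

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two-stage minimax stochastic programs with mixed-integer recourse and ask what is lost by ignoring the integrality restrictions. The recourse is assumed to be complete and dual feasible, with integral constraint matrices. Suppose that only the right-hand side is random, and that all we know about it is its mean and a bound $\sigma^2\Sigma$ on its covariance matrix, where $\Sigma$ is fixed and positive definite. Suppose also that the first-stage feasible set is a polytope with a fixed constraint matrix, on which the mean second-stage right-hand side is $O(\sigma)$. We prove that every optimal solution of the linear recourse relaxation, and every local minimizer of the integer recourse problem, is then optimal up to an additive error $O(1/\sigma)$. For the relaxation this order cannot be improved. The proof shows that integrality can be exchanged for a bounded amount of variance. This also gives a convex approximation of the objective function whose uniform error has the best possible order $1/\sigma$. Under the same assumptions, the L-shaped algorithm for linear recourse solves the integer recourse problem with vanishing error.

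*Keywords:* Stochastic Programming; Minimax Criterion; Integer Recourse; Convex Approximation; Error Bounds.

## 1 Introduction

Corrective actions often come in indivisible units, such as vehicles, shifts or production batches, and the distribution of the data that call for them is seldom known beyond a few moments. A two-stage model with both features is the minimax problem

$$\min_{x\in X}\Big\{f(x):=cx+\sup_{\mu\in\mathcal A}\mathbb E_\mu\, v(h+Tx)\Big\},\tag{1.1}$$

where $\mathcal A$ is a set of distributions of $\xi=(q,h,T)$, and for $t\in\mathbb R^m$

$$v(t):=\min\big\{qy \mid Wy\ge t,\ Dy\ge d,\ y\in\mathbb R^{n_2}_+,\ y_j\in\mathbb Z \text{ for } j\in I\big\}.\tag{1.2}$$

We suppress the dependence of $v$ on $q$. The deterministic side constraints $Dy\ge d$ may express capacities, balance equations or binary restrictions. We write $v_0$ and $f_0$ for the functions obtained by dropping integrality.

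The minimax criterion goes back to Scarf [19] and Žáčková [21]. Riis and Andersen [16] studied (1.1) when $\mathcal A$ is given by moment conditions on a finite set of scenarios. For linear recourse they adapted the L-shaped algorithm. For integer recourse their objective function is discontinuous, and they turned to the branch and bound method of Ahmed, Tawarmalani and Sahinidis [1]. In this paper we ask whether this division belongs to the minimax problem itself or arises from the finite scenario set. *How good is the linear recourse solution for the integer recourse problem, when all distributions with the given moments are admitted?*

The proximity theorem of Cook, Gerards, Schrijver and Tardos [6] bounds the loss by a constant. We show that under mean and covariance information the loss is $O(1/\sigma)$, where $\sigma$ is the scale of the standard deviations. This holds although costs may be of order $\sigma$ and $f-f_0$ need not tend to zero. Moreover, $f$ is continuous, and all its local minimizers satisfy the same bound. For these bounds we assume complete recourse, integral $W$ and $D$, fixed $q$ and $T$, and a polytope $X$ on which the mean right-hand side is $O(\sigma)$. No uniqueness or nondegeneracy of solutions is required. The underlying reason is that a worst-case distribution can move its mass to the points where rounding is most expensive, and can do so at a bounded cost in variance for every $x$.

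For a known distribution, convex approximations of mixed-integer recourse are well developed. Building on Gomory [9], Romeijnders, Schultz, van der Vlerk and Klein Haneveld [18] raise each affine piece of $v_0$ by the mean of a periodic function. Van Beesten and Romeijnders [3] extended their error bound to general random costs, and Kryeziu [11] gives further bounds. Our approximation follows the construction of [18], with the supremum in place of the mean. The error bounds of these papers depend on the variation of a density, however, and give no decay over a moment set, which contains discrete distributions. Related periodicity properties of integer value functions are due to Eisenbrand and Rothvoss [8] and Ligthart [13].

For an unknown distribution, Bansal, Huang and Mehrotra [2] developed decomposition methods on finite scenario sets. Xie and Ahmed [20] computed the nonconvex worst-case function of simple integer recourse under mean and support information. Postek, Romeijnders, den Hertog and van der Vlerk [15] derived approximations and error bounds under mean absolute deviation information, and Zhang, Li and Han [22] constructed convex relaxations for moment and Wasserstein sets. Closest in aim is the work of van Beesten, Romeijnders and Morton [4], who obtain convex models for simple integer recourse by a suitable choice of $\mathcal A$. We keep the standard mean and covariance set and treat general mixed-integer recourse. We know of no earlier vanishing error bound in this setting, for either the objective function or the decisions.

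We proceed as follows. Section 2 compares $v$ with a convex function by means of bounded perturbations of mean zero. Section 3 derives sharp error bounds for the resulting convex approximation of $f$. The results on relaxed solutions and local minimizers are proved in Section 4 and turned into a solution procedure in Section 5. Section 6 concludes.

## 2 The Second-Stage Value Function

The following assumptions are in force throughout.

- **(A1)** The matrices $W$ and $D$ are integral.
- **(A2)** Problem (1.2) is feasible for every $t\in\mathbb R^m$.
- **(A3)** For every $q$ under consideration there is $(\pi,\lambda)\ge0$ with $\pi W+\lambda D\le q$.

Norms are Euclidean unless indicated. Adding slack variables of cost zero, we write the constraints as $Ay=(t,d)$, $y\in\mathbb R^n_+$. Let $\pi_1,\dots,\pi_K$ be the distinct $\pi$-parts of the vertices of the dual polyhedron in (A3). Let $\beta_k$ be the largest value of $\lambda d$ over the vertices $(\pi_k,\lambda)$. Then

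$$v_0(t)=\max_k \ell_k(t),\qquad \ell_k(t):=\pi_kt+\beta_k .$$

The minimum in (1.2) is attained, and by [6, Corollary 2 and Remark 1],

$$0\le v(t)-v_0(t)\le C_0\quad\text{for all } t,\tag{2.1}$$

where $C_0$ is $\|q\|$ times a constant depending only on $A$.

A *circuit* of an integral matrix is an integral kernel vector with coprime entries and minimal nonempty support. A matrix has finitely many circuits. Every kernel vector $z\in\mathbb R^N$ is a nonnegative combination of at most $N$ circuits $g$ that *conform* to it, meaning that $g_jz_j>0$ whenever $g_j\ne0$ (see Rockafellar [17]).

**Lemma 2.1.** *There are a positive integer $M$ and a number $R>0$, depending only on $W$, $D$ and $q$, with the following property. If $e$ is a coordinate vector or its negative, and $v_0=\ell_k$ at both $t$ and $t+Re$, then $v(t+Me)\le v(t)+M\pi_ke$.*

*Proof.* Let $r\ge0$ be the vector of reduced costs at a dual vertex defining $\ell_k$. Every $y$ feasible at $t$ has $qy=\ell_k(t)+ry$. Let $y$ and $y'$ be optimal in (1.2) at $t$ and $t+Re$. By (2.1), $ry$ and $ry'$ are at most $C_0$. Hence $y_j,y'_j\le C_1$ whenever $r_j>0$, where $C_1$ depends only on $A$ and $q$.

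The vector $(y'-y,R)$ lies in the kernel of the matrix obtained by appending the column $-(e,0)$ to $A$. Write it as $\sum_{i=1}^{n+1}\alpha_i(g^i,s_i)$ with $\alpha_i\ge0$ and conforming circuits $(g^i,s_i)$. Let $M$ be a common multiple of the nonzero last entries of all circuits, for all $e$, and take $R>(n+1)M\max\{M,C_1\}$. Some $i$ has $\alpha_is_i\ge R/(n+1)$. For this $i$ we have $1\le s_i\le M$ and $\alpha_i>\max\{M,C_1\}$.

If $r_j>0$, then $\alpha_i|g^i_j|\le|y'_j-y_j|\le C_1$, which forces $g^i_j=0$. Thus $rg^i=0$. The vector $y+(M/s_i)g^i$ lies coordinatewise between $y$ and $y'$ and differs from $y$ by an integral vector. It is therefore feasible at $t+Me$, and its cost is $v(t)+M\pi_ke$. □

To *round $t$ at random* to a translated lattice $t^0+L\mathbb Z^m$, we round the coordinates of $L^{-1}(t-t^0)$ up or down, independently and without changing their means. The resulting point has mean $t$.

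**Proposition 2.1.** *There is a number $\rho$, depending only on $W$, $D$ and $q$, and there are numbers $\Gamma_k\in[0,C_0]$, such that the convex function*

$$\hat v(t):=\max_k\{\ell_k(t)+\Gamma_k\}\tag{2.2}$$

*has the following property. For every $t$ and $\epsilon>0$ there are random vectors $Z$ and $Z'$ of mean zero and norm at most $\rho$, whose distributions depend measurably on $t$, with*

*(a) $\mathbb E\,v(t+Z)\ge\hat v(t)-\epsilon$;*

*(b) $\mathbb E\,\hat v(t+Z')\ge v(t)$.*

*Proof.* Put $\psi=v-v_0$. Let $\Omega_k(s)$ be the set of points $t$ such that $v_0=\ell_k$ on the ball of radius $s$ about $t$. This set is closed and convex. Applying Lemma 2.1 in both directions gives $\psi(t)=\psi(t+Me)$ whenever both points belong to $\Omega_k(R)$.

Let $R_1=R+M\sqrt m$. Two points of $\Omega_k(R_1)$ that are congruent modulo $M\mathbb Z^m$ can be joined by steps of the form $Me$ that stay within distance $M\sqrt m$ of the segment between them. This path lies in $\Omega_k(R)$, so $\psi$ takes the same value at the two points. Define $\Gamma_k$ as the supremum of $\psi$ over $\Omega_k(R_1)$, or as $0$ if this set is empty. Let $\omega=\min_{k\neq l}\|\pi_k-\pi_l\|$, with $\omega=1$ if $K=1$, and put $R_2=R_1+M\sqrt m+C_0/\omega$.

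To prove (a), suppose first that $t\in\Omega_k(R_2)$. Then $\ell_k(t)-\ell_l(t)\ge R_2\omega\ge C_0$ for $l\neq k$, so $\hat v(t)=\ell_k(t)+\Gamma_k$. Fix $t^k\in\Omega_k(R_1)$ with $\psi(t^k)>\Gamma_k-\epsilon$, and round $t$ at random to $t^k+M\mathbb Z^m$. All outcomes lie in $\Omega_k(R_1)$. Hence the expected value of $v$ is $\ell_k(t)+\psi(t^k)\ge\hat v(t)-\epsilon$.

For general $t$, fix a vector $z$, independent of $t$ and $d$, with $|(\pi_k-\pi_l)z|>2R_2\|\pi_k-\pi_l\|$ for all $k\ne l$. For each such pair, at most one integer $j$ satisfies

$$|\ell_k(t+jz)-\ell_l(t+jz)|\le R_2\|\pi_k-\pi_l\|.$$

Hence for some $j\in\{1,\dots,K^2\}$ both points $t\pm jz$ lie in $\bigcup_k\Omega_k(R_2)$. Move to either of them with probability $1/2$, and then round as before. Convexity of $\hat v$ gives (a).

To prove (b), choose $k$ with $v_0(t)=\ell_k(t)$. If $t\in\Omega_k(R_1)$, take $Z'=0$. Otherwise some $l\ne k$ has $\ell_l(t)\ge\ell_k(t)-R_1\|\pi_l-\pi_k\|$. Let $z'$ have direction $\pi_l-\pi_k$ and length $R_1+2C_0/\omega$, and let $Z'=\pm z'$ with equal probabilities. Then

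$$\mathbb E\,\hat v(t+Z')\ge\tfrac12\ell_l(t+z')+\tfrac12\ell_k(t-z')\ge\ell_k(t)+C_0\ge v(t).$$

All displacements are bounded in terms of $W$, $D$ and $q$. Always choosing the smallest admissible index gives measurability. □

Without side constraints the radius can be made explicit and independent of $q$. Let $\Delta\ge1$ bound the absolute values of all subdeterminants of $W$.

**Proposition 2.2.** *If there are no side constraints, then Proposition 2.1 holds with $\rho=4m^{3/2}n_2\Delta^2$. Moreover, $\hat v$ and the distributions of $Z$ and $Z'$ can be chosen measurable in $(q,t)$.*

*Proof.* Let $B$ be a dual feasible basis of $A$, with nonbasic set $N$, dual solution $\pi_B$ and reduced costs $r\ge0$. Put $\Delta_B=|\det A_B|$. By Cramer's rule, $\Delta_BA_B^{-1}A_N$ is integral, with entries bounded by $\Delta$ in absolute value. Consider Gomory's relaxation [9],

$$\psi_B(t):=\min\{ry\mid Ay=t,\ y_N\ge0,\ y_j\in\mathbb Z\text{ for }j\in I\},\qquad\Gamma_B:=\sup_t\psi_B(t).$$

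Changing a nonbasic variable by $\Delta_B$ changes $y_B$ by an integral vector. Hence the minimum is attained with $0\le y_N\le\Delta_B\mathbf 1$. The function $\psi_B$ is periodic with respect to $A_B\mathbb Z^m$. It is at most $v-v_0$ on the cone $A_B\mathbb R^m_+$, so $0\le\Gamma_B\le C_0$. We put $\hat\ell_B(t)=\pi_Bt+\Gamma_B$ and $\hat v=\max_B\hat\ell_B$, which has the form (2.2).

Let $t_B=n_2\Delta A_B\mathbf 1$, so that $\|t_B\|\le\rho/4$. We claim that for all $t$,

$$\pi_Bt+\psi_B(t)\le v(t)\le v_0(t-t_B)+\pi_Bt_B+\psi_B(t).\tag{2.3}$$

The first inequality holds because $\psi_B$ comes from a relaxation. For the second, let $y$ attain $\psi_B(t)$ with $y_N\le\Delta_B\mathbf 1$, and let $y^0$ attain $v_0(t-t_B)$. Define $y'$ by $y'_N=y_N+\Delta_B\lfloor y^0_N/\Delta_B\rfloor$ and $Ay'=t$. Then $y'-y$ is integral and $\|y'_N-y^0_N\|_\infty\le\Delta_B$. Since $|N|=n_2$,

$$y'_B=y^0_B+n_2\Delta\mathbf 1-A_B^{-1}A_N(y'_N-y^0_N)\ge0 .$$

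Thus $y'$ is feasible, and $qy'\le\pi_Bt+ry+ry^0$, which is the right-hand side of (2.3).

Next let $B'$ be another dual feasible basis. For $t\in t_B+A_{B'}\mathbb R^m_+$ we have $v_0(t-t_B)=\pi_{B'}(t-t_B)$. The lower bound in (2.3) for $B'$ and the upper bound for $B$ then give $\psi_{B'}(t)\le\Gamma_B+(\pi_B-\pi_{B'})t_B$. These points $t$ cover a full period of $\psi_{B'}$, so

$$\hat\ell_{B'}(t_B)\le\hat\ell_B(t_B).\tag{2.4}$$

Now fix $t$ and choose $B$ with $\hat v(t)=\hat\ell_B(t)$. For (a), take $t^0$ with $\psi_B(t^0)>\Gamma_B-\epsilon$, round $t$ at random to $t^0+A_B\mathbb Z^m$, and use (2.3). The displacement is at most $m^{3/2}\Delta$.

For (b), let $B'$ be an optimal basis at $t-t_B$, and put $\delta=\hat\ell_{B'}-\hat\ell_B$. By (2.3),

$$v(t)\le\hat\ell_B(t)+\delta(t)-\delta(t_B).$$

We have $\delta(t)\le0$ by the choice of $B$, and $\delta(t_{B'})\ge0$ by (2.4) with the bases interchanged. With $z=2(t_{B'}-t_B)$ it follows that $\delta(t+z)\ge2\delta(t)-2\delta(t_B)$. Hence

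$$\tfrac12\hat v(t+z)+\tfrac12\hat v(t-z)\ge\hat\ell_B(t)+\tfrac12\delta(t+z)\ge v(t),$$

and we may take $Z'=\pm z$.

Finally, on the closed cone of costs for which $B$ is dual feasible, $\psi_B(t)$ is Lipschitz in $q$, uniformly in $t$. Thus $\Gamma_B$ is continuous there, and $t^0$ can be chosen constant on the members of a countable Borel partition. This gives measurability. □

## 3 Convex Approximation

Let $\hat f$ be defined by (1.1) with $\hat v$ in place of $v$. As a supremum of convex functions, $\hat f$ is convex. We compare it with $f$ under the following assumptions.

- **(B1)** The set $\mathcal A$ consists of all distributions whose $(q,T)$-marginal belongs to a given nonempty set and which satisfy $\mathbb Eh=\bar h$ and $\mathbb E\,g_i(h-\bar h)\le\alpha_i$ for all $i$. Here the $g_i$ form any family of nonnegative Borel functions with $g_i(0)=0$, and $\alpha_i>0$. Also, $\sup_{\mu\in\mathcal A}\mathbb E_\mu[\|q\|(1+\|h\|+\|T\|)]<\infty$.
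- **(B2)** Either $q$ is fixed, or there are no side constraints.

In the two cases of (B2) we take $\rho$ and $\hat v$ from Propositions 2.1 and 2.2, respectively. By a *spread* we mean a random vector $Z$ with $\|Z\|\le\rho$ and $\mathbb E[Z\mid\xi]=0$. We write $\Lambda(q)=\max_k\|\pi_k\|$, which is a Lipschitz constant for $\hat v$.

**Proposition 3.1.** *Assume (B1)–(B2). Let $\eta\in[0,1]$ be such that, for every $\mu\in\mathcal A$ and every $i$, adding a spread to $h$ increases $\mathbb E\,g_i(h-\bar h)$ by at most $\eta\alpha_i$. Then for all $x$,*

$$|f(x)-\hat f(x)|\le\eta\sup_{\mu\in\mathcal A}\mathbb E_\mu\big[\Lambda(q)(\|h-\bar h\|+\rho)\big].\tag{3.1}$$

*Proof.* Denote the right-hand side by $\tau$. To *reset* the random right-hand side is to replace it by $\bar h$ with probability $\eta$, independently of everything else. This multiplies each moment by $1-\eta$. Both resetting and adding a spread preserve the mean and the $(q,T)$-marginal.

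Let $\mu\in\mathcal A$. Resetting gives a distribution in $\mathcal A$ with moments at most $(1-\eta)\alpha_i$, and lowers the expected value of $\hat v$ by at most $\tau$. Adding the spread of Proposition 2.1(a), taken at the current value of $h+Tx$, then gives another distribution in $\mathcal A$. Hence $f(x)\ge cx+\mathbb E_\mu\hat v(h+Tx)-\tau-\epsilon$.

Conversely, first add the spread of Proposition 2.1(b) and then reset. The moments are at most $(1-\eta)(1+\eta)\alpha_i\le\alpha_i$, and the reset lowers the expected value of $\hat v$ by at most $\tau$. Hence $\hat f(x)\ge cx+\mathbb E_\mu v(h+Tx)-\tau$. Taking suprema over $\mu$ and letting $\epsilon\to0$ proves (3.1). □

From now on $\Sigma$ is a symmetric matrix with all eigenvalues at least $1$.

**Proposition 3.2.** *Assume (B1)–(B2).*

*(a) Let the moment conditions be $\operatorname{Cov}h\preceq\sigma^2\Sigma$ with $\sigma\ge\rho$, and put $\Lambda_2=\sup_{\mu\in\mathcal A}(\mathbb E_\mu\Lambda(q)^2)^{1/2}$. Then for all $x$,*

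$$|f(x)-\hat f(x)|\le2\Lambda_2\sqrt{\operatorname{tr}\Sigma}\;\rho^2/\sigma .$$

*(b) Let $q$ be fixed, and let the moment condition be $\mathbb E\|h-\bar h\|_p^p\le\sigma^p$, where $1\le p\le2$ and $\sigma^p\ge2m\rho^p$. Then for all $x$,*

$$|f(x)-\hat f(x)|\le4m\Lambda(q)\rho^p\sigma^{1-p}.$$

*Proof.* In (a) the moment functions are $z\mapsto(a^\top z)^2$ for unit vectors $a$, with bounds $\sigma^2a^\top\Sigma a\ge\sigma^2$. A spread adds at most $\rho^2$ to each moment. Take $\eta=\rho^2/\sigma^2$ in (3.1) and use the Cauchy–Schwarz inequality.

In (b), the scalar inequality $|s+z|^p\le|s|^p+p\operatorname{sgn}(s)|s|^{p-1}z+2|z|^p$ allows $\eta=2m\rho^p/\sigma^p$. It remains to note that $\mathbb E\|h-\bar h\|\le\sigma$ and $\rho\le\sigma$. □

No other convex approximation achieves better orders in general.

**Proposition 3.3.** *Let $c=0$, $\bar h=0$ and $x\in\mathbb R$.*

*(a) Let $v(t)=\lceil t\rceil^+$ and $T=1$, with the condition $\operatorname{Var}h\le\sigma^2$, where $\sigma\ge3$. Every convex function has uniform distance at least $c_0/\sigma$ from $f$, for an absolute constant $c_0>0$.*

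*(b) Let $v(t)=t_1^++\lceil t_2\rceil$ and $Tx=(0,x)$, with the condition $\mathbb E\|h\|_p^p\le\sigma^p$, where $1\le p\le2$ and $\sigma\ge1$. Every convex function has uniform distance at least $\sigma^{1-p}/128$ from $f$.*

Both value functions have the form (1.2). In (b) we write a free integer variable as a difference of two nonnegative ones.

*Proof.* If $f$ exceeds a chord by $\tau$ at its midpoint, then every convex function has distance at least $\tau/2$ from $f$.

For (a), let $j\ge1$ be an integer with $u:=j-1-x>0$. Consider the two-point distribution of $x+h$ with mean $x$, variance $\sigma^2$ and upper atom slightly above $j-1$. In the limit it gives

$$f(x)\ge\frac{j\sigma^2}{\sigma^2+u^2}.\tag{3.2}$$

Put $a=u+\sigma^2/u-j$ and $P(t)=j(t+1+a)^2/(j+a)^2$, and suppose that $|a-j|\le1/3$. Then $|a^2/j-j|\le1$, so for every integer $s$,

$$(j+a)^2\big(P(s-1)-s\big)=(s-j)(js-a^2)\ge0 .$$

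Since $P$ is nonnegative everywhere and increasing on $[0,\infty)$, it follows that $P\ge v$. As $x+1+a=\sigma^2/u$, we have $\mathbb EP(x+h)\le j\sigma^2/(\sigma^2+u^2)$. So (3.2) is an equality whenever $|u+\sigma^2/u-2j|\le1/3$.

On $[\sigma/3,\sigma/2]$ the function $u+\sigma^2/u$ covers $[5\sigma/2,10\sigma/3]$. It therefore equals an even integer $2j\ge5\sigma/2$ at some $u_0$. For $|u-u_0|\le1/45$ we have $0.3\sigma\le u\le0.51\sigma$, so its derivative is at most $15$ in absolute value. Equality in (3.2) thus holds on this interval, and there

$$f''(x)=\frac{j\sigma^2(6u^2-2\sigma^2)}{(\sigma^2+u^2)^3}\le-\frac1{4\sigma}.$$

This proves (a).

For (b), let $h_2$ have mean zero and take the values $\epsilon^2$ and $-\epsilon$. Let $h_1$ be symmetric on two points and use up the rest of the moment bound. Letting $\epsilon\to0$ gives $f(0)\ge\sigma/2+1$.

Now let $x=\pm1/2$, take any distribution in $\mathcal A$, and put $s=\mathbb P(|h_2|>1/4)$. Then $\mathbb E\lceil h_2+x\rceil\le x+1-(1-s)/4$, and

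$$\mathbb Eh_1^+=\tfrac12\mathbb E|h_1|\le\tfrac12(\sigma^p-s4^{-p})^{1/p}\le\sigma/2-s\sigma^{1-p}/64 .$$

Hence $f(x)\le x+\sigma/2+1-\sigma^{1-p}/64$, which proves (b). □

*Remark 3.1.* For $p=1$ the distance does not tend to zero. Thus a large admissible dispersion does not by itself make $f$ nearly convex. The smoothness of the moment function matters as well.

## 4 Relaxed Solutions and Local Minimizers

We now turn to the question posed in the introduction, under the following assumptions.

- **(C1)** The data $q$ and $T$ are fixed, and $\mathcal A$ is the set of all distributions with $\mathbb Eh=\bar h$ and $\operatorname{Cov}h\preceq\sigma^2\Sigma$, where $\sigma\ge1$.
- **(C2)** The set $X=\{x\mid Ux\le u\}$ is a nonempty polytope. Moreover, $\|d\|\le\kappa\sigma$, and $\|\bar h+Tx\|\le\kappa\sigma$ for all $x\in X$.

Assumption (C2) covers the situation where demands, capacities and first-stage decisions all grow in proportion to $\sigma$, while the indivisible units keep their size. In this section and the next, $C$ denotes constants that may change from line to line. They depend only on $W,D,q,T,c,U,\Sigma$ and $\kappa$, and not on $\sigma,\bar h,d$ or $u$.

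Write $f(x)=cx+F(\bar h+Tx)$, where $F(\chi)$ is the supremum of $\mathbb E\,v(t)$ over random vectors $t$ with mean $\chi$ and covariance at most $\sigma^2\Sigma$. Define $F_0$ and $\hat F$ in the same way. Proposition 3.2(a) for $\sigma\geq\rho$, and the bound $|v-\hat v|\le C_0$ for $\sigma<\rho$, give

$$|F(\chi)-\hat F(\chi)|\le C/\sigma\quad\text{for all }\chi\in\mathbb R^m.\tag{4.1}$$

We first show that the jumps of $v$ disappear. The effect resembles the regularization of Lasry and Lions [12].

**Proposition 4.1.** *Assume (C1). For some constant $C$, the function $F(\chi)-C\|\chi\|^2/\sigma$ is concave on $\mathbb R^m$. In particular, $f$ is locally Lipschitz.*

*Proof.* Let $\chi=(1-\lambda)\chi_0+\lambda\chi_1$ with $\lambda\in[0,1]$, and put $s=\lambda(1-\lambda)\|\chi_1-\chi_0\|^2$. Mix distributions admissible at $\chi_0$ and $\chi_1$ with weights $1-\lambda$ and $\lambda$. The mixture has mean $\chi$ and covariance at most $(\sigma^2+s)\Sigma$. It becomes admissible at $\chi$ if the outcome is replaced by $\chi$ with probability $s/(\sigma^2+s)$. Taking suprema and rearranging,

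$$(1-\lambda)F(\chi_0)+\lambda F(\chi_1)\le F(\chi)+\frac{s}{\sigma^2}\big(F(\chi)-v(\chi)\big).$$

By (2.1), $F(\chi)-v(\chi)\le C_0+\Lambda(q)\sigma\sqrt{\operatorname{tr}\Sigma}\le C\sigma$. The last term is thus at most $Cs/\sigma$, which is the asserted concavity. □

Let $\Pi$ be the matrix with rows $\pi_k$. For $w\in\mathbb R^K$ define

$$G(w):=\sup\big\{\mathbb E\max_k(w_k+\pi_k\zeta)\ \big|\ \mathbb E\zeta=0,\ \operatorname{Cov}\zeta\preceq\Sigma\big\}.$$

This convex function does not depend on $\sigma$, and

$$F_0(\chi)=\sigma G\Big(\frac{\Pi\chi+\beta}{\sigma}\Big),\qquad\hat F(\chi)=\sigma G\Big(\frac{\Pi\chi+\beta+\Gamma}{\sigma}\Big).\tag{4.2}$$

We study $G$ through a version of the usual dual problem, cf. Bertsimas, Doan, Natarajan and Teo [5] and Delage and Ye [7]. We also use Hoffman's theorem [10]: the distance from a point to the solution set of a solvable system of linear inequalities is at most a constant times the largest violation, and the constant depends only on the coefficient matrix. Its combination with strong convexity in part (c) below follows Luo and Tseng [14].

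**Lemma 4.1.** *For every $\kappa'>0$ there is a constant $C$, depending also on $\kappa'$, with the following properties.*

*(a) If $\|w\|\le\kappa'$, then $G(w)$ is attained by some $\zeta$ with $\operatorname{Cov}\zeta=\Sigma$ and $\|\zeta\|\le C$.*

*(b) The function $\chi\mapsto G(w+\Pi\chi)$ has a gradient $\gamma(w)$ at $0$. If $\|w\|,\|w'\|\le\kappa'$, then $\|\gamma(w)-\gamma(w')\|\le C\|w-w'\|$.*

*(c) Let $X'=\{x\mid Ux\le u'\}$ be a nonempty polytope on which $\|w+\Pi Tx\|\le\kappa'$. If the function $cx+G(w+\Pi Tx)$ exceeds its minimum over $X'$ by $e$ at a point $x\in X'$, then $x$ is within distance $C(e+\sqrt e)$ of a minimizer.*

*Proof.* Let the columns of $O$ be an orthonormal basis of the span of the vectors $\Sigma^{1/2}(\pi_k-\pi_1)^\top$, and let $m'$ be its dimension. Put $a_k=O^\top\Sigma^{1/2}(\pi_k-\pi_1)^\top$ and $P=O^\top\Sigma^{-1/2}$. Then $\pi_k=\pi_1+a_k^\top P$ and $a_1=0$, and the $a_k$ span $\mathbb R^{m'}$. We claim that

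$$G(w)=\min\big\{\theta+\varphi(b,S)\ \big|\ S\succ0,\ \ \theta+a_k^\top b-a_k^\top Sa_k\ge w_k\text{ for all }k\big\},\tag{4.3}$$

where $b\in\mathbb R^{m'}$, $S$ is symmetric, and $\varphi(b,S)=\frac14(\operatorname{tr}S^{-1}+b^\top S^{-1}b)$. If $m'=0$, the variables $b$ and $S$ are absent.

If $\zeta$ is admissible, then $\zeta'=P\zeta$ has mean zero and covariance at most the identity $\mathrm{Id}$. For feasible $(\theta,b,S)$, completing the square gives

$$w_k+a_k^\top\zeta'\le\theta+\tfrac14(b+\zeta')^\top S^{-1}(b+\zeta').\tag{4.4}$$

Since $\mathbb E\pi_1\zeta=0$, this proves the inequality "$\le$" in (4.3).

With $b=2Sa$ and $\theta$ as small as possible, the objective in (4.3) equals

$$\tfrac14\operatorname{tr}S^{-1}+\max_k\{w_k+(a_k-a)^\top S(a_k-a)\}.$$

Let $\|w\|\le\kappa'$, and consider points at least as good as $(a,S)=(0,\mathrm{Id})$. At such points $\operatorname{tr}S^{-1}$ and all $(a_k-a)^\top S(a_k-a)$ are uniformly bounded. As $a_1=0$, so are $a^\top Sa$ and all $a_k^\top Sa_k$. Since the $a_k$ span the space, $S$ is bounded, and then so is $b$. The minimum is therefore attained, with $(b,S)$ in a compact convex subset $\mathcal K$ of $\{S\succ0\}$ that does not depend on $w$.

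The optimality conditions give probabilities $p_k$, carried by the active constraints, with

$$\sum_kp_ka_k=\tfrac12S^{-1}b,\qquad\sum_kp_ka_ka_k^\top=\tfrac14S^{-1}(\mathrm{Id}+bb^\top)S^{-1}.$$

Let $\zeta'=2Sa_k-b$ with probability $p_k$. This vector has mean zero and covariance $\mathrm{Id}$, and its $k$th outcome gives equality in (4.4). Complete $O$ to an orthogonal matrix $(O,O')$, and put $\zeta=\Sigma^{1/2}(O\zeta'+O'\zeta'')$, where $\zeta''$ consists of independent random signs, independent of $\zeta'$. Then $P\zeta=\zeta'$ and $\operatorname{Cov}\zeta=\Sigma$. This proves (4.3) and (a).

The second derivative of $y^\top S^{-1}y$ in a direction $(\dot y,\dot S)$ is

$$2(\dot y-\dot SS^{-1}y)^\top S^{-1}(\dot y-\dot SS^{-1}y).$$

Apply this with $y$ a constant coordinate vector and with $y=b$. It follows that the Hessian of $\varphi$ is positive definite. Hence $\varphi$ is strongly convex on $\mathcal K$, and both $\varphi$ and $\nabla\varphi$ are Lipschitz there.

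To prove (b), let $z=(\theta,b,S)$ be optimal for $w$. Then $(\theta+\pi_1\chi,b+P\chi,S)$ is feasible for $w+\Pi\chi$. So the convex function $G(w+\Pi\chi)$ has a smooth majorant that touches it at $\chi=0$. It is therefore differentiable there, with $\gamma(w)=\pi_1+\frac12b^\top S^{-1}P$.

Write the linear constraints of (4.3) as $Hz\ge w$ and the objective as $J(z)$. Let $z'=(\theta',b',S')$ be optimal for $w'$. The system

$$H(z+y)\ge w',\qquad H(z'-y)\ge w$$

is solved by $y=z'-z$, and $y=0$ violates it by at most $\|w-w'\|$. By Hoffman's theorem it has a solution with $\|y\|\le C\|w-w'\|$. Optimality gives $\nabla J(z')(z+y-z')\ge0$ and $\nabla J(z)(z'-y-z)\ge0$. Adding these,

$$\big(\nabla J(z')-\nabla J(z)\big)(z'-z)\le\big(\nabla J(z')-\nabla J(z)\big)y .$$

The $\theta$-component of the gradient difference is zero. The properties of $\varphi$ thus yield $\|(b',S')-(b,S)\|\le C\|y\|$, and (b) follows.

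To prove (c), let $x^*$ be a minimizer. Let $z^*$ and $z$ solve (4.3) at $w+\Pi Tx^*$ and $w+\Pi Tx$. Then $(x^*,z^*)$ minimizes $cx+J(z)$ subject to $S\succ0$ and

$$Ux\le u',\qquad Hz\ge w+\Pi Tx,\tag{4.5}$$

and $(x,z)$ exceeds this minimum by $e$. First-order optimality and strong convexity give $\|(b,S)-(b^*,S^*)\|\le C\sqrt e$. Consequently $cx+\theta\le cx^*+\theta^*+e+C\sqrt e$.

Append to (4.5) the conditions $b=b^*$, $S=S^*$ and $cx+\theta\le cx^*+\theta^*$. The resulting linear system is solvable, all its solutions are optimal, and its matrix does not depend on $w$ or $u'$. The point $(x,z)$ violates it by at most $C(e+\sqrt e)$, so Hoffman's theorem gives (c). □

We can now prove the main result.

**Proposition 4.2.** *Assume (C1)–(C2).*

*(a) For every $x\in X$,*

$$f(x)-\min_Xf\le C\Big(f_0(x)-\min_Xf_0+\frac1\sigma\Big).$$

*In particular, every optimal solution of the linear recourse relaxation is within $C/\sigma$ of optimal for (1.1).*

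*(b) Every local minimizer $x$ of $f$ on $X$ satisfies $f(x)-\min_Xf\le C/\sigma$.*

*Proof.* By (4.1) it suffices to bound $\hat f(x)-\min_X\hat f$. By (C2) we have $\|\beta\|\le C\sigma$, so the arguments of $G$ in (4.2) are bounded by a constant when $\|\chi\|\le\kappa\sigma$. Apply Lemma 4.1(c) to $X'=X/\sigma$. For $\phi=f_0$ and for $\phi=\hat f$ we obtain

$$\operatorname{dist}\big(x,\operatorname*{arg\,min}_X\phi\big)\le C\big(e+\sqrt{\sigma e}\big),\qquad e=\phi(x)-\min_X\phi .\tag{4.6}$$

Suppose that a point $x\in X$ satisfies

$$\hat f(x')\ge\hat f(x)-\frac C\sigma\|T(x'-x)\|\quad\text{for all }x'\in X,\tag{4.7}$$

and let $e=\hat f(x)-\min_X\hat f$. Take for $x'$ the minimizer of $\hat f$ nearest to $x$. Since $\|T(x'-x)\|\le2\kappa\sigma$, we first get $e\le C$. Then (4.6) gives $\|x'-x\|\le C\sqrt{\sigma e}$, and (4.7) gives $e\le C\sqrt{e/\sigma}$. Thus (4.7) implies $e\le C/\sigma$.

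To prove (a), note that (4.2) and Lemma 4.1(b) give $\|\nabla\hat F(\chi)-\nabla F_0(\chi)\|\le C/\sigma$ for $\|\chi\|\le\kappa\sigma$. Hence

$$\big|(\hat f-f_0)(x')-(\hat f-f_0)(x)\big|\le\frac C\sigma\|T(x'-x)\|\quad\text{for }x,x'\in X.\tag{4.8}$$

So every minimizer $x^0$ of $f_0$ satisfies (4.7), and therefore $\hat f(x^0)\le\min_X\hat f+C/\sigma$. For arbitrary $x\in X$, let $e_0=f_0(x)-\min_Xf_0$, and let $x^0$ be the nearest minimizer of $f_0$. By (4.6) and (4.8),

$$\hat f(x)-\hat f(x^0)\le e_0+\frac C\sigma\big(e_0+\sqrt{\sigma e_0}\big)\le C\Big(e_0+\frac1\sigma\Big).$$

This proves (a).

To prove (b), let $\chi=\bar h+Tx$. By Proposition 4.1 there is a row vector $\gamma$ with

$$F(\chi+z)\le F(\chi)+\gamma z+C\|z\|^2/\sigma\quad\text{for all }z.$$

Local minimality along segments in $X$ gives $(c+\gamma T)(x'-x)\ge0$ for all $x'\in X$. For unit vectors $z$, convexity of $\hat F$ and (4.1) give

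$$(\nabla\hat F(\chi)-\gamma)z\le\hat F(\chi+z)-\hat F(\chi)-\gamma z\le C/\sigma .$$

Hence $\|\nabla\hat F(\chi)-\gamma\|\le C/\sigma$. The gradient inequality for $\hat f$ at $x$ now yields (4.7), and (b) follows. □

The order of the loss from relaxation is attained by simple integer recourse.

**Proposition 4.3.** *Assume (C1) with $v(t)=\lceil t\rceil^+$, $T=-1$, $c=1/2$, $\bar h=0$ and $\Sigma=1$. Let $X=[-\sigma,\sigma]$, where $\sigma\ge2$ is an integer. Then $x=0$ is the unique minimizer of $f_0$, and $f(0)-\min_Xf\ge1/(8\sigma)$.*

*Proof.* By Scarf's formula [19],

$$F_0(\chi)=\tfrac12\big(\chi+\sqrt{\sigma^2+\chi^2}\big),\tag{4.9}$$

so $f_0(x)=\frac12\sqrt{\sigma^2+x^2}$. Since $v(t)\le(t+1)^+$, we have $f(1)\le(\sigma+1)/2$. Taking $j=\sigma$ in (3.2), we get

$$f(0)-f(1)\ge\frac{\sigma^3}{2\sigma^2-2\sigma+1}-\frac{\sigma+1}2=\frac{\sigma-1}{2(2\sigma^2-2\sigma+1)}\ge\frac1{8\sigma}.\qquad\square$$

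*Remark 4.1.* In this example $\hat v(t)=(t+1)^+$, so $\min_Xf-\min_Xf_0$ tends to $1/2$ by (4.1). The relaxation therefore finds a nearly optimal decision while misjudging its cost. The function $\hat f$ gives the cost as well, up to $C/\sigma$.

*Remark 4.2.* Replace the variance condition in the example by $\mathbb E|h|\le\sigma$. Then $\mathbb Eh^+\le\sigma/2$, and this bound can be approached with almost all mass at a point just above zero. It follows that $f_0(x)=(\sigma+|x|)/2$ and $f(0)=\sigma/2+1$, while $f(1)\le(\sigma+1)/2$. So under a bound on the mean absolute deviation, the relaxation loses at least $1/2$ however large $\sigma$ is.

## 5 Solution Procedure

By Proposition 4.2(a), it suffices to solve the relaxation approximately. This can be done with the linear recourse procedure of Riis and Andersen [16, Algorithm 1]. That procedure terminates with an optimal solution in finitely many iterations when there are finitely many scenarios and moment conditions, the recourse is relatively complete and dual feasible, and the problem is feasible and bounded [16, Section 3].

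**Algorithm 1**

**Step 1** (*Scenarios*) Choose $R>0$ and a mesh $\delta\in(0,\sigma]$. Let $\{h_s\}$ be the points of $\bar h+\delta\mathbb Z^m$ within distance $R\sigma$ of $\bar h$.

**Step 2** (*Probabilities*) Let $\mathcal P$ be the polytope of distributions on these points with mean $\bar h$ whose covariance matrix agrees with $\sigma^2\Sigma$ off the diagonal and exceeds it by at most $\delta^2/4$ on the diagonal.

**Step 3** (*Solve relaxation*) Use the L-shaped algorithm of [16] to minimize over $X$ the function
$$f_\delta(x):=cx+\max_{p\in\mathcal P}\sum_sp_sv_0(h_s+Tx).$$

**Proposition 5.1.** *Assume (C1)–(C2). If $R$ exceeds a sufficiently large constant, then Algorithm 1 terminates in finitely many iterations with a point $x\in X$ such that*

$$f(x)-\min_Xf\le C(1+\delta^2)/\sigma .$$

*Proof.* Fix $x\in X$. By Lemma 4.1(a), $f_0(x)$ is attained by a distribution with covariance $\sigma^2\Sigma$ and support within distance $C\sigma$ of $\bar h$. Rounding at random to $\bar h+\delta\mathbb Z^m$ adds to the covariance a diagonal matrix with entries at most $\delta^2/4$. For $R\ge C+\sqrt m$ the rounded distribution belongs to $\mathcal P$. Thus $\mathcal P$ is nonempty, and Jensen's inequality gives $f_\delta(x)\ge f_0(x)$.

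Conversely, every member of $\mathcal P$ has covariance at most $\sigma_1^2\Sigma$, where $\sigma_1^2=\sigma^2+\delta^2/4$. Contracting it towards $\bar h$ by the factor $\sigma/\sigma_1$ gives a member of $\mathcal A$. This changes the expected value of $v_0$ by at most $C(\sigma_1-\sigma)\le C\delta^2/\sigma$.

Hence $f_0\le f_\delta\le f_0+C\delta^2/\sigma$ on $X$. Step 3 returns a minimizer of $f_\delta$ in finitely many iterations, and Proposition 4.2(a) completes the proof. □

*Remark 5.1.* No integer program is solved, and the error tends to zero for any mesh $\delta=o(\sqrt\sigma)$. The number of scenarios is exponential in $m$, as may be expected, since the linear recourse problem with given first and second moments is NP-hard [5]. The constants involve Hoffman's constant, and we have not estimated them.

*Remark 5.2.* Keeping the integrality restrictions on the same scenario set can give a worse decision. Take $v(t)=\lceil t\rceil^+$, $T=-1$, $c=1/4$, $\bar h=0$, $\Sigma=1$, $X=[0,1/2]$ and $\delta=1$. All scenarios are integers, so the discretized integer recourse cost is constant on $X$, and any exact method returns $x=0$. But $\hat F(\chi)=F_0(\chi+1)$, so (4.1) and (4.9) give $f(0)-f(1/2)\ge1/8-C/\sigma$. Algorithm 1 loses only $C/\sigma$.

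*Remark 5.3.* Proposition 4.2(b) does not survive a restriction to finitely many scenarios. In the preceding example take instead $c=1/2$ and $X=[-2\sigma,0]$, with $\sigma\ge2$. Restrict $\mathcal A$ to any finite set that supports one of its members. The worst-case recourse cost becomes a nonincreasing, right-continuous step function of $x$. It is at least $2\sigma$ at $x=-2\sigma$. By (4.9) it is at most $1+(1+\sqrt2)\sigma/2<2\sigma$ at $x=-\sigma$. So it jumps at some $x^*\in(-2\sigma,-\sigma]$, and $x^*$ is a strict local minimizer of the discretized problem. Yet $f(x^*)\ge f_0(x^*)\ge\sigma/\sqrt2$, whereas $f(0)\le\sigma/2+1$.

## 6 Conclusions

We have examined how much second-stage integrality matters under the minimax criterion. With complete and dual feasible recourse and integral matrices, the mixed-integer value function and a shifted linear relaxation dominate each other after bounded perturbations of mean zero (Propositions 2.1 and 2.2). Under mean and covariance information, the objective function is consequently within $O(1/\sigma)$ of a convex function, and this order is best possible (Propositions 3.2 and 3.3).

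When only the right-hand side is random, the objective function is also locally Lipschitz (Proposition 4.1). If in addition the feasible set is a polytope satisfying the scaling condition (C2), then all local minimizers and all optimal solutions of the linear relaxation are optimal up to $O(1/\sigma)$ (Proposition 4.2). For the relaxation this order is attained (Proposition 4.3). In this setting the L-shaped algorithm for linear recourse also solves the integer recourse problem, with an error that vanishes as $\sigma$ grows (Proposition 5.1).
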